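# A Spectral Oracle Inequality for Covariance Function Estimation from Discretely Observed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the covariance function of a random field from $n$ independent copies, each measured with noise at $m$ random locations. The oracle inequality of Terada and Yara (2026) covers general function classes and charges $1/(nm)$ per parameter. Under their assumptions, we prove a stronger inequality in which the parameters describing eigenvalues of size $\tau$ cost only $(\tau+1/m)/(nm)$, up to logarithmic factors. This weight is sharp, and penalized least squares does not attain it. Our estimator assembles dyadic spectral bands from different candidates and compares them through trimmed $U$-statistics. With ReLU networks, it adaptively improves the effective sample size from $nm$ to $nm^2$ on anisotropic Besov classes, including spatially inhomogeneous ones. For covariances with an unknown deformation, it attains a minimax rate with two phase transitions, up to logarithmic factors.

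**Keywords:** functional data, oracle inequality, ReLU neural networks, phase transition.

## 1. Introduction

Principal component analysis, regression and trajectory recovery for functional data all start from an estimate of the covariance function. In practice each random function is seen only at finitely many locations, so this estimate must pool information across subjects.

Let $X_1,\dots,X_n$ be independent copies of a centered process on $\mathcal T=[0,1]^d$ with covariance function $K^\circ$. The data are
$$Y_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad i\le n,\quad j\le m,$$
together with the random locations $T_{ij}$.

Linear procedures are well understood. Local linear smoothers were analyzed by Yao, Müller and Wang (2005) and Zhang and Wang (2016), and reproducing kernel methods by Cai and Yuan (2010) and Gupta and Sriperumbudur (2026). For $d=1$, Yan and Yao (2026) obtained the minimax rate $n^{-1}+(nm^2)^{-r/(r+1)}$ when a fixed linear sieve approximates $K^\circ$ at order $r$.

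Less is known about nonlinear classes, such as the networks of Sarkar and Panaretos (2022). The closest work is Terada and Yara (2026), who study minimizers of
$$\mathcal L(K)=\frac1{nm(m-1)}\sum_i\sum_{j\ne k}\{Y_{ij}Y_{ik}-K(T_{ij},T_{ik})\}^2$$
over a general class. Write $\Delta(K)$ for the complexity of the class containing $K$. Up to logarithms, their Theorem 3.4 and Corollary 3.5 bound the mean squared error by
$$\frac1n+\inf_K\Big\{\|K-K^\circ\|_2^2+\frac{\Delta(K)}{nm}\Big\}.\tag{1.1}$$
For smooth covariances, the resulting rates are slower than those of local linear smoothing. They interpret this gap as a price that learning-based estimators pay for adaptivity.

We show that this price can be avoided. Let $(K-\tau)_+$ be the kernel obtained by replacing each eigenvalue $x$ of $K$ with $(x-\tau)_+$. Up to logarithms, our estimator has mean squared error at most
$$\frac1n+\sup_{0\le\tau\le1}\ \inf_K\Big\{\|(K-\tau)_+-(K^\circ-\tau)_+\|_2^2+\Big(\tau+\frac1m\Big)\frac{\Delta(K)}{nm}\Big\}.\tag{1.2}$$
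Using one $K$ for all $\tau$ gives back (1.1). The gain comes from letting $K$ depend on $\tau$. For large $\tau$, only a few eigenfunctions need to be approximated. The whole surface is needed only for small $\tau$, where a parameter costs $1/(nm^2)$. No eigengap, eigenvalue decay or Gaussianity is assumed.

Section 2 fixes notation and explains the obstacles. Section 3 gives the estimator, the oracle inequality and its sharpness. Section 4 treats deep learning, and Section 5 concludes. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Model and notation

As in Terada and Yara (2026), $X$ is jointly measurable, the $T_{ij}$ are uniform on $\mathcal T$, and the $\epsilon_{ij}$ are centered. All the $X_i$, $T_{ij}$ and $\epsilon_{ij}$ are independent. We assume $m\ge2$ and put
$$N=nm,\qquad \ell=\log(eN),\qquad q=\lfloor m/2\rfloor.$$
Constants $c,C$ may change from line to line and never depend on $n$ or $m$.

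We identify a kernel with its integral operator on $L^2(\mathcal T)$, so that $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Functions of symmetric kernels act on eigenvalues. For Lipschitz $f$ with $f(0)=0$, it is classical that
$$\|f(K)-f(K')\|_2\le \operatorname{Lip}(f)\,\|K-K'\|_2.\tag{2.1}$$
In particular,
$$\delta_\tau(K,K'):=\|(K-\tau)_+-(K'-\tau)_+\|_2\le\|K-K'\|_2.$$

Let $\mathcal C$ be the closed convex set of positive semidefinite kernels with $|K|\le1$ almost everywhere, and let $\Pi$ be the $L^2$ projection onto it. A positive semidefinite kernel with spectral decomposition $\sum_a y_a\,u_a\otimes u_a$ belongs to $\mathcal C$ if and only if
$$\sum_a y_a u_a(t)^2\le1\tag{2.2}$$
almost everywhere. We choose versions of the $u_a$ for which (2.2) holds everywhere, and define functions of the kernel pointwise by their eigenseries. Appendix F recalls the proofs of (2.1) and (2.2).

### 2.2. Difficulty of going beyond $nm$ observations

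Let $\bar K=n^{-1}\sum_iX_i\otimes X_i$. For bounded data, and given the curves, the average of $Y_{ij}Y_{ik}g(T_{ij},T_{ik})$ over $i$ and $j\ne k$ has mean $\langle\bar K,g\rangle$. Its variance is at most a multiple of
$$\frac{\operatorname{tr}(g\bar Kg)}{nm}+\frac{\|g\|_2^2}{nm^2}.$$
Directions belonging to small eigenvalues are therefore less noisy. Yan and Yao (2026) exploit this dependence on the eigenvalue for linear sieves.

For a general class there are two obstacles. First, the eigenfunctions are unknown, and the difference of two candidates mixes directions of all noise levels. Second, the variance does not govern large deviations, because one observation affects a whole row of products (see Giné, Latała and Zinn, 2000). We handle the first by splitting each candidate along its own spectrum, and the second by trimming.

## 3. A spectral theory of covariance function estimation

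**Assumption 1 (Boundedness).** $\sup_{s,t}|K^\circ(s,t)|\le B_K$. After rescaling the data, we take $B_K=1$.

**Assumption 2 (Sub-Gaussian).** For all real $u$, $\mathbb Ee^{uX_i(T_{ij})}\le e^{u^2B_1^2/2}$ and $\mathbb Ee^{u\epsilon_{ij}}\le e^{u^2B_2^2/2}$.

For a bounded symmetric kernel $g$, form the $q\times q$ matrices
$$M_i(g)=\big(Y_{ij}Y_{ik}\,g(T_{ij},T_{ik})\big)_{j\le q<k\le2q}.$$
Given $\Lambda>0$, call a row or column *heavy* if its sum exceeds $\Lambda$ in absolute value. Delete all heavy rows and columns simultaneously, and let $U_\Lambda(g)$ be the sum of the remaining entries of all $n$ matrices.

**Lemma 3.1 (Trimmed $U$-statistics).** *Let the pairs $(T_{ij},Y_{ij})$ be independent, with $T_{ij}$ uniform, $|Y_{ij}|\le B$, and $\mathbb E[Y_{ij}\mid T_{ij}]=x_i(T_{ij})$ for deterministic functions $x_i$. Suppose that*
$$\Lambda\ge8qB^2\|g\|_{\rm op},\qquad \Lambda^2\ge qB^4\sup_t\|g(\cdot,t)\|_2^2,$$
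*and put $V=B^2q^3\sum_i\|gx_i\|_2^2+B^4nq^2\|g\|_2^2$. For each $z\ge0$, outside an event of probability at most $Ce^{-z}$, the condition $\max_i\|M_i(g)\|_{\rm op}\le\Lambda$ implies*
$$\Big|U_\Lambda(g)-q^2\sum_i\langle x_i,gx_i\rangle\Big|\le C\ell\Big(\frac V\Lambda+\Lambda z\Big).$$
*The constant $C$ is universal.*

Removing heavy rows has precedents in Feige and Ofek (2005) and, for $U$-statistics, in Chaudhuri et al. (2024). The proof is in the spirit of the deletion method of Janson and Ruciński (2004).

**Definition 3.2 (Dictionary).** A dictionary is a countable set $\mathcal K\ni0$ of symmetric square-integrable kernels, with weights $\Delta(K)\ge1$ such that $\sum_Ke^{-\Delta(K)}\le1$.

The weights are description lengths in the sense of Barron and Cover (1991).

To define the bands, let $L=\lfloor\log_2m\rfloor$ and $\lambda_\nu=2^{-\nu}$ for $0\le\nu\le L$. For $y\ge0$, set
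$$\tau_\nu=\lambda_\nu/2,\quad\phi_\nu(y)=\min(2y,\tfrac32\lambda_\nu-y)_+\quad(\nu<L),$$
$$\tau_L=0,\quad\phi_L(y)=\min(y,2\lambda_L-y)_+.$$
Each $\phi_\nu$ is 2-Lipschitz, satisfies $\phi_\nu(y)\le\min(2y,\lambda_\nu)$, and vanishes when $y+\tau_\nu\ge2\lambda_\nu$. With $F_\nu(x)=\min(x,2\lambda_\nu-x)_+$ and $F_{L+1}=0$, we have $\phi_\nu((x-\tau_\nu)_+)=F_\nu(x)-F_{\nu+1}(x)$. Hence
$$\sum_{\nu=0}^L\phi_\nu\big((x-\tau_\nu)_+\big)=x,\qquad0\le x\le1.\tag{3.1}$$
Lipschitz spectral cutoffs are also used by Giulini (2016) to avoid eigengap conditions.

**Definition 3.3 (Estimator).** For $\kappa=(K_0,\dots,K_L)\in\mathcal K^{L+1}$, put
$$A_\nu=\Pi\big((K_\nu-\tau_\nu)_+\big),\qquad G_\nu=\phi_\nu(A_\nu),\qquad G=\sum_\nu G_\nu,$$
$$\operatorname{pen}(\kappa)=\max_\nu\|A_\nu-(G-\tau_\nu)_+\|_2^2+\frac{c_2\ell^5}N\sum_\nu\lambda_\nu\Delta(K_\nu).$$
Call $\kappa$ *admissible* if, for all $i$ and $\nu$, the matrix $(G_\nu(T_{ij},T_{ik}))_{j,k\le m}$ has operator norm at most $10\ell m\lambda_\nu$. With $\Lambda_\nu=c_1\ell^4m\lambda_\nu$, define
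$$\mathsf T(\kappa,\kappa')=\|G\|_2^2-\|G'\|_2^2-\frac2{nq^2}\sum_\nu U_{\Lambda_\nu}(G_\nu-G'_\nu)+\operatorname{pen}(\kappa)-\operatorname{pen}(\kappa').$$
Let $\hat\kappa$ minimize $\sup_{\kappa'}\mathsf T(\kappa,\kappa')$ to within $1/n$, where both tuples are admissible. The estimator $\widehat K$ is the kernel $G$ of $\hat\kappa$.

The statistic $\mathsf T$ is a robust difference of penalized squared losses. Estimation by such pairwise comparisons follows Birgé (2006) and Audibert and Catoni (2011). The zero tuple is always admissible, and $\widehat K$ is positive semidefinite.

**Theorem 3.4.** *Under Assumptions 1 and 2, there are $c_1,c_2,C$, depending only on $B_1$ and $B_2$, such that for every dictionary and all $n\ge1$, $m\ge2$,*
$$\mathbb E\|\widehat K-K^\circ\|_2^2\le C\Big[\frac1n+\ell^6\sup_{0\le\tau\le1}\inf_{K\in\mathcal K}\Big\{\delta_\tau^2(K,K^\circ)+\Big(\tau+\frac1m\Big)\frac{\Delta(K)}{nm}\Big\}\Big].\tag{3.2}$$
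*The same estimator also satisfies*
$$\mathbb E\|\widehat K-K^\circ\|_2^2\le C\Big[\frac1n+\inf_{K\in\mathcal K\cap\mathcal C}\Big\{\|K-K^\circ\|_2^2+\ell^5\frac{\Delta(K)}{nm}\Big\}\Big].\tag{3.3}$$

*Remark.* One may compute any estimator on half of the subjects, add its projection onto $\mathcal C$ to the dictionary, and run the procedure on the other half. By (3.3), this retains the Rademacher fixed point bound of Terada and Yara (2026, Theorem 3.4) at half the sample size, up to an additive $C\ell^5/N$.

For uncountable classes, the weights can be replaced by VC dimensions.

**Corollary 3.5.** *Let $\mathcal K_1,\mathcal K_2,\dots$ be classes of symmetric functions bounded by one, with VC-subgraph dimensions $v_j\ge1$. There is a dictionary, depending only on these classes and on $N$, for which*
$$\mathbb E\|\widehat K-K^\circ\|_2^2\le C\Big[\frac1n+\ell^7\sup_{0\le\tau\le1}\ \inf_{j,\,K\in\mathcal K_j}\Big\{\delta_\tau^2(K,K^\circ)+\Big(\tau+\frac1m\Big)\frac{v_j+\log j}{nm}\Big\}\Big].$$

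The next result shows that the weight is sharp at every spectral level, and that least squares had to be modified. All minimax lower bounds in this paper use Gaussian processes and standard normal errors.

**Proposition 3.6.**

*(i) Let $1\le r\le m$ be an integer and let $S\le N$ be a positive multiple of $r$. There is a family of $2^S$ kernels in $\mathcal C$, of operator norm at most $1/r$, whose minimax risk is at least $cS/(rN)$. On any family of this size and operator norm, (3.2) gives the upper bound $C\{1/n+\ell^6S/(rN)\}$.*

*(ii) Let $d=1$ and $m=n\to\infty$. There are dictionaries, and distributions satisfying Assumptions 1 and 2 with fixed constants, for which (3.2) is $O(n^{-3/4}\ell^7)$, while every minimizer of $\mathcal L(K)+\pi(\Delta(K))$ over the dictionary has risk at least $cn^{-1/2}$. This holds for every penalty function $\pi$.*

## 4. Application to deep learning

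Let $\mathcal N_S$ consist of the kernels $\{h(s,t)+h(t,s)\}/2$, where $h$ is a ReLU network with depth at most $\ell^2$, width at most $S$, and at most $S$ nonzero parameters, each bounded by $e^{\ell^2}$. By Suzuki (2019, Lemma 3), $\mathcal N_S$ has a uniform $N^{-1}$-net of log-cardinality at most $CS\ell^4$.

Take as dictionary the zero kernel and these nets for $S\le N^2$, with weights $CS\ell^4$. Denote the resulting estimator by $\widehat K^{\rm DL}$. It uses no information about smoothness or structure. Theorem 3.4 gives
$$\mathbb E\|\widehat K^{\rm DL}-K^\circ\|_2^2\le C\Big[\frac1n+\ell^{10}\sup_\tau\inf_{S,\,K\in\mathcal N_S}\Big\{\delta_\tau^2(K,K^\circ)+\Big(\tau+\frac1m\Big)\frac S{nm}\Big\}\Big].\tag{4.1}$$
Values $S>N^2$ may be included in the infimum, since the braces then exceed one.

### 4.1. Convergence rates for anisotropic Besov classes

For $\beta\in(0,\infty)^d$, let $\tilde\beta=(\sum_i1/\beta_i)^{-1}$ and $r=\lfloor\max_i\beta_i\rfloor+1$, and set $\beta_{d+i}=\beta_i$. Write $\nabla_h^r$ for the $r$th difference with step $h\in\mathbb R^{2d}$, taken to be zero where it is undefined. Let $\mathcal K_p^\beta$ be the set of covariances satisfying Assumption 1 and
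$$\|\nabla_h^rK\|_p\le Ru\quad\text{whenever }u>0\text{ and }|h_i|\le u^{1/\beta_i}\text{ for all }i.\tag{4.2}$$
This is a ball of the anisotropic Besov space $B_{p,\infty}^{(\beta,\beta)}$ (Suzuki and Nitanda, 2021), the largest of the spaces with these $\beta$ and $p$.

**Theorem 4.1.** *Suppose that $p\ge2$, or that $1\le p<2$ and $\tilde\beta>1$. Under Assumption 2, uniformly over $K^\circ\in\mathcal K_p^\beta$,*
$$\mathbb E\|\widehat K^{\rm DL}-K^\circ\|_2^2\le C\big\{n^{-1}+\ell^{22}(nm^2)^{-\tilde\beta/(\tilde\beta+1)}\big\}.$$
*If $p\le2$ and $\tilde\beta\ge1/2$, the minimax risk is at least $c\{n^{-1}+(nm^2)^{-\tilde\beta/(\tilde\beta+1)}\}$.*

Theorem 4.2 of Terada and Yara (2026) has $nm$ in place of $nm^2$. Up to logarithms, the number of measurements sufficient for the parametric rate thus falls from $n^{1/\tilde\beta}$ to its square root.

### 4.2. Convergence rates under an unknown deformation

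Following Sampson and Guttorp (1992), consider
$$K^\circ(s,t)=H(\varphi(s),\varphi(t)),\qquad\varphi:\mathcal T\to[0,1]^{d'},\quad d'\le d,$$
with both $H$ and $\varphi$ unknown. Let $\mathcal K_{\rm def}^{\alpha,\gamma}$ be the class of such kernels for which:

- $H$ is an $R$-Lipschitz covariance, bounded by one, that satisfies (4.2) with $p=2$ and all $\beta_i=\alpha$;
- the components of $\varphi$ have $\gamma$-Hölder norm at most $R$, and $\varphi(T_{11})$ has a density bounded by $R$.

**Theorem 4.2.** *Under Assumption 2, uniformly over $K^\circ\in\mathcal K_{\rm def}^{\alpha,\gamma}$,*
$$\mathbb E\|\widehat K^{\rm DL}-K^\circ\|_2^2\le C\Big[n^{-1}+\ell^{22}\big\{(nm)^{-2\gamma/(2\gamma+d)}+(nm^2)^{-\alpha/(\alpha+d')}\big\}\Big].$$
*If $\alpha\ge1+d'/2$, $\gamma\ge1$ and $R$ is large enough, the minimax risk is at least a constant times the same expression without $\ell^{22}$.*

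The deformation is learned at sample size $nm$ and the latent covariance at sample size $nm^2$. For example, take $d=d'=1$, $\alpha=3$ and $\gamma=2$. The rate is $(nm^2)^{-3/4}$ for $m\le n^{1/14}$, then $(nm)^{-4/5}$ up to $m=n^{1/4}$, and $1/n$ beyond that.

### 4.3. Comparison with existing results

We ignore logarithms here. On the twice differentiable class of Zhang and Wang (2016), Theorem 4.1 gives $n^{-1}+(nm^2)^{-2/3}$, the rate of local linear smoothing. If the networks of Terada and Yara (2026, Theorem 4.3) are added to the dictionary, the same estimator also keeps their minimax rate on the tensor product class of Cai and Yuan (2010). The trade-off between these two settings therefore disappears.

For $d=1$ and $p=2$, the rate in Theorem 4.1 and its lower bound are essentially those of Yan and Yao (2026). Their upper bound needs a fixed linear sieve that approximates $K^\circ$ at the full order. Theorem 3.4 allows nonlinear approximation, which we use for $p<2$ and for the deformation model.

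We do not claim optimality for $p>2$. For Besov indices outside Theorem 4.1, we only retain the rate of Terada and Yara, through Corollary 3.5.

## 5. Conclusion

The cost of a parameter in covariance estimation depends on the eigenvalues it describes, and ranges from $1/(nm)$ down to $1/(nm^2)$. One estimator attains these costs at all spectral levels, over an arbitrary dictionary.

The construction uses the design distribution and upper bounds on $B_K$, $B_1$ and $B_2$. We have not addressed its computation or optimized the powers of the logarithm.

## Appendix A. Proof of the key lemma (Lemma 3.1)

Replacing $Y_{ij}$ by $Y_{ij}/B$ and $g$ by $B^2g/\Lambda$, we may assume $B=\Lambda=1$. Then
$$\|x_i\|_2\le1,\qquad q\|g\|_{\rm op}\le1/8,\qquad q\|g(\cdot,t)\|_2^2\le1.$$
Put $\theta=q^2\sum_i\langle x_i,gx_i\rangle$. Each index $(i,j)$ with $j\le2q$ labels a row or a column. For a set $R$ of indices, let $H(R)$ be the sum of all entries left after deleting $R$.

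If $(Z_k)$ is a finite adapted sequence with $|Z_k|\le1$, then with probability at least $1-e^{-z}$,
$$\sum_kZ_k\le\sum_k\mathbb E_{k-1}(Z_k+Z_k^2)+z.\tag{A.1}$$
This follows from $e^u\le1+u+u^2$ for $|u|\le1$ and Markov's inequality for the resulting supermartingale.

**Claim.** For each deterministic set $D$, with probability at least $1-Ce^{-z}$ there is $R\supset D$ such that
$$|R|+|H(R)-\theta|\le C(|D|+V+z),\tag{A.2}$$
and every row sum after deleting $R$ is at most $1/2$ in absolute value.

**Step 1 (Columns).** Visit the columns $(i,k)\notin D$ in lexicographic order, and let
$$W_{ik}=Y_{ik}g(\cdot,T_{ik})-gx_i.$$
These elements of $L^2(\mathcal T)$ are independent and centered, with
$$\mathbb E\langle W_{ik},h\rangle^2\le\|gh\|_2^2,\qquad\mathbb E\|W_{ik}\|_2^2\le\|g\|_2^2,\qquad q\|W_{ik}\|_2^2\le4.$$
Let $S_{ik}$ be the sum of the previously retained $W_{ik'}$ of subject $i$, and set
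$$\eta_{ik}=q\langle x_i,W_{ik}\rangle,\qquad\zeta_{ik}=2q\langle S_{ik},W_{ik}\rangle.$$
Retain the column if $|\eta_{ik}|\vee|\zeta_{ik}|\le1$, and let $I_{ik}$ indicate this event. Let $S_i$ be the sum of all retained $W_{ik}$ of subject $i$.

Write $\mathbb E'$ for expectation given the earlier columns. Then
$$\mathbb E'(\eta_{ik}^2+\zeta_{ik}^2)\le s_{ik}:=q^2\|gx_i\|_2^2+\|S_{ik}\|_2^2/16.$$
Since $\eta_{ik}$ and $\zeta_{ik}$ are conditionally centered, the Chebyshev and Cauchy–Schwarz inequalities give
$$\mathbb E'(1-I_{ik})\le s_{ik},\qquad|\mathbb E'I_{ik}\eta_{ik}|\le s_{ik},\qquad|\mathbb E'I_{ik}\zeta_{ik}|\le s_{ik}.$$
Expanding the squared norms into increments yields
$$\Sigma:=\sum_{i,k}\|S_{ik}\|_2^2+q\sum_i\|S_i\|_2^2=\sum_{i,k}w_{ik}I_{ik}\big(\zeta_{ik}+q\|W_{ik}\|_2^2\big),$$
with deterministic $w_{ik}\in[1,2]$. Applying (A.1) to $w_{ik}I_{ik}\zeta_{ik}/2$ and to $q\|W_{ik}\|_2^2/4$, we get
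$$\Sigma\le4\sum_{i,k}s_{ik}+4nq^2\|g\|_2^2+10z\le4V+\Sigma/4+10z.$$
Thus $\Sigma+\sum s_{ik}\le C(V+z)$.

Let $q_i$ be the number of rows of subject $i$ outside $D$. Three more applications of (A.1) give
$$\sum_{i,k}(1-I_{ik})+\Big|\sum_{i,k}\frac{q_i}qI_{ik}\eta_{ik}\Big|\le C(V+z).\tag{A.3}$$

**Step 2 (Rows).** Let $q_i'$ be the number of retained columns of subject $i$, and put
$$h_i=\sum_kI_{ik}Y_{ik}g(\cdot,T_{ik})=S_i+q_i'gx_i.$$
Then $q\sum_i\|h_i\|_2^2\le2\Sigma+2V$.

Given the column data, the row sums $\xi_{ij}=Y_{ij}h_i(T_{ij})$ are independent, with mean $\langle x_i,h_i\rangle$ and second moment at most $\|h_i\|_2^2$. Discard a row outside $D$ if $|\xi_{ij}|>1/2$. This has probability at most $4\|h_i\|_2^2$ and changes the mean contribution of the row by at most $2\|h_i\|_2^2$.

Let $R$ consist of $D$ and all discarded rows and columns. By (A.1) and (A.3),
$$|R\setminus D|+\Big|H(R)-\sum_iq_i\langle x_i,h_i\rangle\Big|\le C(V+z).$$
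Moreover,
$$\sum_iq_i\langle x_i,h_i\rangle-\theta=\sum_{i,k}\frac{q_i}qI_{ik}\eta_{ik}-\sum_i(q^2-q_iq_i')\langle x_i,gx_i\rangle.$$
The last sum is at most $q\|g\|_{\rm op}\sum_i(2q-q_i-q_i')\le|R|$ in absolute value. Together with (A.3), this proves the claim.

**Step 3 (The heavy set).** Suppose that $\max_i\|M_i(g)\|_{\rm op}\le1$, and let $D^*$ be the set of heavy rows and columns.

First apply the claim with $D=\emptyset$. Let $b_i$ be the indicator vector of the columns of subject $i$ in $R$. A heavy row outside $R$ corresponds to a coordinate of $M_i(g)b_i$ exceeding $1/2$ in absolute value. Since $\sum_i\|M_i(g)b_i\|^2\le|R|$, there are at most $5|R|$ heavy rows. The same argument applies with rows and columns exchanged, so $|D^*|\le C(V+z)$.

Next apply the claim to every $D$, with $z+|D|\ell$ in place of $z$. The total failure probability is at most $Ce^{-z}(1+1/N)^N\le Ce^{1-z}$. We may therefore take $D=D^*$, and obtain $R\supset D^*$ with
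$$|R|+|H(R)-\theta|\le C\ell(V+z).$$
By inclusion–exclusion, $H(R)$ equals $H(\emptyset)$, minus the original row and column sums indexed by $R$, plus the sum of the entries whose row and column both lie in $R$. The operator norm condition bounds the last sum by $|R|/2$ in absolute value. The same holds for $D^*$. No element of $R\setminus D^*$ is heavy, so $|H(D^*)-H(R)|\le2|R|$. Since $U_1(g)=H(D^*)$, the lemma follows. ∎

## Appendix B. Proof of Theorem 3.4

By (2.2) and the bounds on $\phi_\nu$, every tuple satisfies
$$0\preceq G_\nu\preceq\lambda_\nu,\qquad\sup_t\|G_\nu(\cdot,t)\|_2^2\le2\lambda_\nu,\qquad\|G\|_2\le5.\tag{B.1}$$
Events of probability $O(1/N)$ therefore contribute $O(1/N)$ to the risk.

**Step 1 (Truncation).** Let $B=C\sqrt\ell$ with $C$ large, and let $x_i$ be $X_i$ clipped at $\pm B/2$. By Assumption 2, the mean $\mu_{ij}$ of $\epsilon_{ij}\mathbf 1\{|\epsilon_{ij}|\le B/2\}$ is $O(N^{-2})$. Replace this truncated error by $-\operatorname{sign}(\mu_{ij})B/2$, independently, with probability $|\mu_{ij}|/(|\mu_{ij}|+B/2)$. The new errors are independent, centered and bounded by $B/2$.

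The data built from the $x_i$ and the new errors agree with the original data with probability $1-O(1/N)$, so we work with them. Redefine $\bar K=n^{-1}\sum_ix_i\otimes x_i$. Assumption 2 gives $\mathbb E\|X_1\|_2^4\le C$ and $\mathbb E\|X_1-x_1\|_2^2\le CN^{-2}$. Hence
$$\mathbb E\|\bar K-K^\circ\|_2^2\le C/n.\tag{B.2}$$

**Step 2 (Variance of a band).** Condition on the curves, and put
$$\mathcal R(\kappa)=\|G-\bar K\|_2^2+\operatorname{pen}(\kappa).$$
By (2.1) and the first term of the penalty, $\|A_\nu-(\bar K-\tau_\nu)_+\|_2^2\le2\mathcal R(\kappa)$. Let $g=G_\nu-G'_\nu$. Lemma F.1, applied with $\Gamma=\bar K$ to $A_\nu$ and to $A_\nu'$, gives
$$\|g\|_2^2+\lambda_\nu^{-1}\operatorname{tr}(g\bar Kg)\le80\{\mathcal R(\kappa)+\mathcal R(\kappa')\}.$$
Now $\sum_i\|gx_i\|_2^2=n\operatorname{tr}(g\bar Kg)$ and $m\lambda_\nu\ge1$. The quantity $V$ of Lemma 3.1 thus satisfies
$$V\le Cnq^2\ell^2m\lambda_\nu\{\mathcal R(\kappa)+\mathcal R(\kappa')\}.$$

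**Step 3 (Uniform comparison).** By (B.1), $\|g\|_{\rm op}\le\lambda_\nu$ and $\|g(\cdot,t)\|_2^2\le8\lambda_\nu$. If both tuples are admissible, then also $\|M_i(g)\|_{\rm op}\le20B^2\ell m\lambda_\nu$. For large $c_1$, all conditions of Lemma 3.1 therefore hold with $\Lambda=\Lambda_\nu$.

The kernel $g$ depends only on $(\nu,K_\nu,K_\nu')$. Apply the lemma to each such triple, with $z_\nu=z+\nu+\Delta(K_\nu)+\Delta(K'_\nu)$. With probability at least $1-Ce^{-z}$, for all admissible pairs and all $\nu$,
$$\Big|\frac{U_{\Lambda_\nu}(g)}{nq^2}-\langle\bar K,g\rangle\Big|\le\frac C{c_1\ell}\{\mathcal R(\kappa)+\mathcal R(\kappa')\}+\frac{Cc_1\ell^5\lambda_\nu z_\nu}N.$$
Sum over $\nu$, using $L+1\le C\ell$ and $\sum_\nu\nu\lambda_\nu\le2\le\Delta(K_0)+\Delta(K_0')$. Choosing first $c_1$ and then $c_2$ large gives
$$|\mathsf T(\kappa,\kappa')-\mathcal R(\kappa)+\mathcal R(\kappa')|\le\tfrac12\{\mathcal R(\kappa)+\mathcal R(\kappa')\}+e_z,\qquad e_z=C\ell^5z/N.\tag{B.3}$$

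**Step 4 (Comparison with a fixed tuple).** Let $\kappa^*$ be deterministic. By Lemma F.2 and a union bound, it is admissible with probability $1-O(1/N)$. In that case (B.3) and the definition of $\hat\kappa$ give
$$\tfrac12\mathcal R(\hat\kappa)-\tfrac32\mathcal R(\kappa^*)-e_z\le\mathsf T(\hat\kappa,\kappa^*)\le\sup_{\kappa'}\mathsf T(\kappa^*,\kappa')+\tfrac1n\le\tfrac32\mathcal R(\kappa^*)+e_z+\tfrac1n.$$
Integrate over $z$, and use (B.2) and $\operatorname{pen}(\kappa^*)\ge c_2\ell^5/N$. We obtain
$$\mathbb E\|\widehat K-K^\circ\|_2^2\le C\{n^{-1}+\|G^*-K^\circ\|_2^2+\operatorname{pen}(\kappa^*)\}.\tag{B.4}$$

**Step 5 (Choice of the tuple).** Put $a_\nu=\delta_{\tau_\nu}(K_\nu^*,K^\circ)$. By (2.2), $(K^\circ-\tau_\nu)_+\in\mathcal C$, so $\|A_\nu^*-(K^\circ-\tau_\nu)_+\|_2\le a_\nu$. Then (2.1) and (3.1) yield
$$\|G^*-K^\circ\|_2\le2\sum_\nu a_\nu,\qquad\max_\nu\|A^*_\nu-(G^*-\tau_\nu)_+\|_2\le3\sum_\nu a_\nu.$$
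Since $\lambda_\nu\le2(\tau_\nu+1/m)$, the right side of (B.4) is at most
$$\frac Cn+C\ell^5\sum_\nu\Big\{a_\nu^2+\Big(\tau_\nu+\frac1m\Big)\frac{\Delta(K_\nu^*)}N\Big\}.$$
Optimizing each $K_\nu^*$ separately proves (3.2).

For (3.3), take $\kappa^*=(K,\dots,K)$ with $K\in\mathcal K\cap\mathcal C$. Then $A_\nu^*=(K-\tau_\nu)_+$ and $G^*=K$, so the first term of the penalty vanishes. ∎

## Appendix C. Proofs of Corollary 3.5 and Proposition 3.6

**Corollary 3.5.** Each $\mathcal K_j$ has an $N^{-1}$-net in $L^2$ of log-cardinality at most $Cv_j\ell$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Give its elements weight $C(v_j\ell+\log j)$, add the zero kernel, and apply (3.2). The discretization error $N^{-2}$ is at most $1/(mN)$. ∎

We use the Fano, Assouad and two-point bounds as in Tsybakov (2009, Chapter 2). Writing $a\otimes a-a'\otimes a'$ as the symmetrization of $(a-a')\otimes(a+a')$ shows that
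$$\|a\otimes a-a'\otimes a'\|_2^2\ge\tfrac12\|a-a'\|_2^2\,\|a+a'\|_2^2.\tag{C.1}$$

**Proposition 3.6(i).** Split $\mathcal T$ into $r$ cells $I_u$ of equal volume, and each cell into $S/r$ equal subcells. Let $\omega$ be a sign function that is constant on subcells, and put $\varepsilon^2=S/(4N)$. With independent standard normal $\xi_u$, take
$$X=\frac{1+\varepsilon\omega}2\sum_u\xi_u\mathbf 1_{I_u}.$$
Its covariance lies in $\mathcal C$ and has operator norm at most $1/r$.

By (C.1), the squared distance between two such covariances is at least $\varepsilon^2/(8rS)$ times the Hamming distance of their signs. Revealing the $\xi_u$ bounds the Kullback–Leibler divergence between neighbors by $N\varepsilon^2/(2S)=1/8$. Assouad's lemma gives the lower bound.

For the upper bound, give the members of the family weight $S+1$ and the zero kernel weight one. In (3.2), use $K=0$ for $\tau\ge1/r$ and $K=K^\circ$ otherwise. ∎

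**Proposition 3.6(ii).** Let $\psi=\mathbf 1_{[0,1/2]}-\mathbf 1_{(1/2,1]}$ and $a=n^{-1/4}/2$. Take $X=(\xi+\sqrt a\,\xi'\psi)/2$ with independent random signs $\xi,\xi'$, and errors uniform on $\{\pm1/2\}$. Then $K^\circ=(1+a\,\psi\otimes\psi)/4$.

Divide $[0,1]$ into $N^3$ equal intervals. For a union $E$ of $S=\lceil n^{3/2}\rceil$ of them, put $K_E=\frac14\mathbf 1_{E^c}\otimes\mathbf 1_{E^c}$. The dictionary consists of $0$ and $K_\emptyset\equiv1/4$, each with weight 2, together with $K^\circ$ and all the $K_E$, each with weight $CS\ell$. In (3.2), use $K_\emptyset$ for $\tau\ge a/4$ and $K^\circ$ otherwise. This gives $O(n^{-3/4}\ell^7)$.

With probability tending to one, the design points lie in distinct intervals and at least $S$ observations have $|Y_{ij}|=\sqrt a/2$. Let $E$ cover $S$ of these observations. For large $n$, replacing the fitted value $1/4$ by zero lowers the squared residual by at least $1/32$ on every pair containing one of them. Hence
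$$\mathcal L(K_\emptyset)-\mathcal L(K_E)\ge S/(32N)\ge n^{-1/2}/32.$$
In contrast, $\mathcal L(K_\emptyset)-\mathcal L(K^\circ)$ is an average of $n$ independent terms of size $O(a)$, with mean $a^2/16=n^{-1/2}/64$. So $\mathcal L(K_E)<\mathcal L(K^\circ)$ with probability tending to one.

These two kernels have the same penalty, so $K^\circ$ is not selected. Every other member of the dictionary is at distance at least $a/5$ from $K^\circ$ for large $n$. ∎

## Appendix D. Proof of Theorem 4.1

For the upper bounds we may assume that $N$ is large, by (B.1). Call a network *moderate* if its depth is $O(\ell)$ and its parameters and values are $N^{O(1)}$. Such networks meet the depth and magnitude constraints of $\mathcal N_S$. The *size* of a network is its number of nonzero parameters. Write $b=\tilde\beta$. We use two standard facts.

*Networks.* For fixed $A$, multiplication on $[-N^A,N^A]^2$ can be approximated within $N^{-A}$ by a moderate network of size $O(\ell)$ (Yarotsky, 2017, Proposition 3, after rescaling). Using trapezoidal cutoffs, the same holds in $L^2$ for a polynomial of bounded degree restricted to a box, provided its supremum and the inverse side lengths are $N^{O(1)}$.

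*Piecewise polynomials.* Partition $\mathcal T$ into boxes with sides $2^{-\lfloor jb/\beta_i\rfloor}$. These partitions are nested, and the number of boxes is of order $2^j$. Let $V_j$ be the space of piecewise polynomials of coordinate degree less than $r$, and let $E_j$ be the orthogonal projection onto it. Put $K^{(j)}=E_jK^\circ E_j$.

Whitney's inequality bounds the $L^p$ error of polynomial approximation on a cube by the averaged $r$th modulus of smoothness (see DeVore and Popov, 1988). Rescaling it, summing over boxes and using (4.2) gives, for $p\ge1$,
$$\|K^\circ-K^{(j)}\|_p\le C2^{-jb}.\tag{D.1}$$

**Lemma D.1.** *Let $(\chi_1,\dots,\chi_k)$, with $k\le CN$, be computed by a moderate network of size $S_0$. Suppose that $F=\sum_u\chi_u\otimes f_u$ satisfies $\|F-K^\circ\|_2\le\varepsilon$, where $\|f_u\|_2\le C$. Then for each $\tau\in[0,1]$ there is $K\in\mathcal N_S$ with*
$$S\le C\{S_0+\ell k\min(k,1/\tau)\},\qquad\delta_\tau(K,K^\circ)\le2\varepsilon+C/N.$$

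*Proof.* Let $Q$ project onto the left singular functions of $F$ with singular value at least $N^{-2}$. Then $\|(I-Q)K^\circ\|_2\le\varepsilon+C/N$. Every unit vector in the range of $Q$ is a combination of the $\chi_u$ with coefficients $O(N^2)$.

Let $P$ be the spectral projection of $K^\circ$ for eigenvalues above $\tau$. Its rank is at most $1/\tau$, because $\operatorname{tr}K^\circ\le1$. We have
$$\delta_\tau(K^\circ P,K^\circ)=0,\qquad\|K^\circ P-QK^\circ PQ\|_2\le2\|(I-Q)K^\circ\|_2.$$
The kernel $QK^\circ PQ$ has rank at most $\min(k,1/\tau)$. Each term of its spectral decomposition needs two linear combinations of the $\chi_u$ and one multiplication. ∎

Choose $k=2^{j_0}\asymp(nm^2)^{1/(2b+2)}$. We show that for every $\tau$ some $K\in\mathcal N_S$ satisfies
$$S\le C\ell k\min(k,1/\tau),\qquad\delta_\tau(K,K^\circ)\le C(k^{-b}+1/N).\tag{D.2}$$
Given this, (4.1) is at most
$$C\Big[\frac1n+\ell^{11}\Big(k^{-2b}+\frac k{nm}+\frac{k^2}{nm^2}\Big)\Big].\tag{D.3}$$
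The upper bound then follows from $\ell^{11}k/(nm)\le1/n+\ell^{22}k^2/(nm^2)$.

**Step 1 (The case $p\ge2$).** Take an orthonormal basis $(\psi_u)$ of $V_{j_0}$ whose elements are supported on single boxes. Apply Lemma D.1 with network approximations $\chi_u$ of $\psi_u$ and with $f_u=K^\circ\psi_u$. Here $S_0\le C\ell k$, and (D.1) gives (D.2).

**Step 2 (The case $1\le p<2$, $b>1$).** It suffices to treat $p=1$. The $K^{(j)}$ are uniformly bounded, so (D.1) gives $\|K^\circ-K^{(j)}\|_2^2\le C2^{-jb}$. Choose $j_1>j_0$ with $j_1=O(\ell)$ and $\|K^\circ-K^{(j_1)}\|_2\le k^{-b}$.

Write $W=K^{(j_1)}-K^{(j_0)}$ as a sum of pieces $w$, each the restriction of some $K^{(j)}-K^{(j-1)}$ to a product of two level-$j$ boxes. Equivalence of norms on polynomials gives $\|w\|_2\le C2^j\|w\|_1$. Hence
$$\mu:=\sum_w\|w\|_2\le C\sum_{j>j_0}2^{j(1-b)}\le Ck^{1-b}.$$
We now use Maurey's sampling argument (Pisier, 1981). Draw $M=\lceil C_0k\min(k,1/\tau)\rceil$ pieces independently, with probabilities $\|w\|_2/\mu$. Let $\widetilde W$ be the symmetrized average of the corresponding kernels $\mu w/\|w\|_2$, and put $J=\widetilde W-W$. Then $\mathbb E\|J\|_2^2\le\mu^2/M$.

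If $\tau\le1/k$, some realization of $K^{(j_0)}+\widetilde W$ is within $Ck^{-b}$ of $K^\circ$. It has $O(k^2)$ polynomial pieces, which proves (D.2).

If $\tau>1/k$, let $P$ be the spectral projection of $K^\circ$ for eigenvalues above $\tau/2$. For every $h$,
$$\|Ph\|_2^2\le(2/\tau)\langle h,K^\circ h\rangle\le(2/\tau)\|h\|_1^2.$$
The sections of a piece have supports of measure at most $C/k$. Thus $\|wP\|_2^2\le C\|w\|_2^2/(k\tau)$, and likewise for the transpose of $w$. It follows that
$$\mathbb E\|JP\|_2^2\le\frac{C\mu^2}{Mk\tau}\le Ck^{-2b},\qquad\mathbb E\|J\|_2^2\le\frac{C\tau k^{1-2b}}{C_0}\le\frac{C\tau^2}{C_0}.$$
For large $C_0$, some realization has $\|JP\|_2\le Ck^{-b}$ and $\|J\|_2\le\tau/2$.

Let $Q$ project onto $V_{j_0}\cap\ker P$, which has codimension at most $2/\tau$ in $V_{j_0}$. Define
$$K=(K^{(j_0)}-QK^\circ Q)+\widetilde W,\qquad K'=K^\circ-QK^\circ Q+(I-P)J(I-P).$$
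The operator $K'$ commutes with $P$, agrees with $K^\circ$ on the range of $P$, and is at most $\tau$ on $\ker P$. Therefore $\delta_\tau(K',K^\circ)=0$. Also $\|K-K'\|_2\le k^{-b}+2\|JP\|_2\le Ck^{-b}$.

Finally, $K^{(j_0)}-QK^\circ Q$ lies in $V_{j_0}\otimes V_{j_0}$ and has rank at most $4/\tau$, while $\widetilde W$ has at most $2M$ pieces. A moderate network of size $C\ell k/\tau$ thus approximates $K$ within $1/N$. This proves (D.2).

**Step 3 (Lower bound).** Let $c_0$ be a small constant. The constant covariances $c_0$ and $c_0(1+n^{-1/2})$ give the term $1/n$, even when the curves are fully observed.

For the other term, take one of the partitions above with $k\asymp(nm^2)^{1/(2b+2)}$ boxes, where $k$ exceeds a large constant. Let $\psi_u$ be rescaled copies of a smooth bump, one inside each box, with unit $L^2$ norm.

For a suitable $C_1$, at least half of the symmetric $k\times k$ sign matrices $\omega$ with zero diagonal satisfy $\|\omega\|_{\rm op}\le C_1\sqrt k$. By Hoeffding's inequality and greedy selection, $e^{ck^2}$ of these differ pairwise in at least a quarter of their off-diagonal entries. Set
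$$K_\omega=c_0k^{-b-1/2}\sum_{u,v}\Big(\mathbf 1\{u=v\}+\frac{\omega_{uv}}{C_1\sqrt k}\Big)\psi_u\otimes\psi_v.\tag{D.4}$$
These kernels are positive semidefinite and bounded by $Cc_0k^{1/2-b}\le1$. They satisfy
$$\|\nabla_h^rK_\omega\|_2\le Cc_0k^{-b}\min\Big\{1,\max_i(|h_i|k^{b/\beta_i})^r\Big\},$$
which implies (4.2) for $p\le2$. Their pairwise squared distances are of order $c_0^2k^{-2b}$.

Centered normal laws with covariance matrices $\Sigma,\Sigma'\succeq I$ have divergence at most $\|\Sigma-\Sigma'\|_F^2/2$. The $K_\omega$ coincide on the diagonal. Conditioning on the design therefore bounds the divergence between two data distributions by
$$\tfrac12nm^2\|K_\omega-K_{\omega'}\|_2^2\le Cc_0^2k^2.$$
For small $c_0$, Fano's lemma gives the lower bound $ck^{-2b}$. ∎

## Appendix E. Proof of Theorem 4.2

**Upper bound.** Put $b=\alpha/d'$, take $k\asymp(nm^2)^{1/(2b+2)}$, and let $M\asymp N^{d/(2\gamma+d)}$. By Schmidt-Hieber (2020, Theorem 5), a moderate network of size $C\ell M$ approximates $\varphi$ uniformly within $\eta=CM^{-\gamma/d}$. Clip its output to $[\eta,1-\eta]^{d'}$ and call the result $\tilde\varphi$. Then $\|\tilde\varphi-\varphi\|_\infty\le2\eta$.

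Let $Z$ be uniform on $[-\eta,\eta]^{d'}$ and independent of $T_{11}$. The density of $\tilde\varphi(T_{11})+Z$ at $y$ is at most
$$(2\eta)^{-d'}\,\mathbb P\{|\varphi(T_{11})-y|_\infty\le3\eta\}\le3^{d'}R.$$
As in Step 1 of Appendix D, there is $\widetilde H=\sum_u\chi_u\otimes f_u$, with $O(k)$ network features of total size $C\ell k$, such that $\|\widetilde H-H\|_2\le Ck^{-b}$. Define
$$F_Z(s,t)=\widetilde H(\tilde\varphi(s)+Z,\varphi(t)).$$
The two density bounds and the Lipschitz property of $H$ give
$$\mathbb E_Z\|F_Z-K^\circ\|_2^2\le C(\eta^2+k^{-2b}).$$
Fix a value of $Z$ that achieves this bound. Apply Lemma D.1 to the features $\chi_u(\tilde\varphi+Z)$, with $S_0\le C\ell(M+k)$. Then (4.1) is bounded by (D.3) plus $C\ell^{11}(M^{-2\gamma/d}+M/N)$, as required.

**Lower bound.** First let $\varphi$ be the projection onto the first $d'$ coordinates, and use Step 3 of Appendix D in dimension $d'$. The kernels (D.4) have Lipschitz constant at most $Cc_0k^{1/2+(1-\alpha)/d'}\le Cc_0$. This gives the terms $n^{-1}$ and $(nm^2)^{-\alpha/(\alpha+d')}$.

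Next take $H(x,y)=c_0x_1y_1$, $h\asymp N^{-1/(2\gamma+d)}$, and
$$\varphi_\omega(t)=(a_\omega(t),t_2,\dots,t_{d'}),\qquad a_\omega(t)=\frac14+\frac{t_1}2+c_0h^\gamma\sum_u\omega_u\psi\Big(\frac{t-t_u}h\Big).$$
Here the $\omega_u$ are signs, and the sum has of order $h^{-d}$ disjoint smooth bumps. Since $\gamma\ge1$, for small $c_0$ we have $a_\omega\in[1/8,1]$ and $\partial_1a_\omega\ge1/4$. Thus $\varphi_\omega(T_{11})$ has density at most 4, and the kernels belong to the class.

The corresponding process is $X=\sqrt{c_0}\,\xi a_\omega$ with $\xi$ standard normal. Revealing $\xi$ bounds the divergence between neighbors by $Cc_0^3Nh^{2\gamma+d}\le1$. By (C.1), squared distances are at least $ch^{2\gamma+d}$ times the Hamming distance. Assouad's lemma gives the remaining term $ch^{2\gamma}$. ∎

## Appendix F. Technical lemmas

Let $A$ and $\Gamma$ be symmetric kernels with orthonormal eigenbases $(u_a)$, $(v_b)$ and eigenvalues $(y_a)$, $(x_b)$. For functions $f_1,f_2$,
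$$\langle u_a,\{f_1(A)-f_2(\Gamma)\}v_b\rangle=\{f_1(y_a)-f_2(x_b)\}\langle u_a,v_b\rangle.\tag{F.1}$$
Squaring and summing proves (2.1).

If $A\in\mathcal C$ and $I$ is a cube, then
$$\sum_ay_a\Big(|I|^{-1}\int_Iu_a\Big)^2=|I|^{-2}\int_{I\times I}A\le1.$$
Lebesgue differentiation and Fatou's lemma give (2.2). The converse follows from the Cauchy–Schwarz inequality.

**Lemma F.1.** *Let $A$ and $\Gamma$ be positive semidefinite kernels, and put $e=\phi_\nu(A)-\phi_\nu((\Gamma-\tau_\nu)_+)$. Then*
$$\|e\|_2^2+\lambda_\nu^{-1}\operatorname{tr}(e\Gamma e)\le20\,\|A-(\Gamma-\tau_\nu)_+\|_2^2.$$

*Proof.* Drop the index $\nu$ and write $x'=(x-\tau)_+$. By (F.1), it suffices to show that for $x,y\ge0$,
$$\{\phi(y)-\phi(x')\}^2(1+x/\lambda)\le20(y-x')^2.$$
For $x\le4\lambda$, this holds because $\phi$ is 2-Lipschitz. For $x>4\lambda$ we have $\phi(x')=0$, so we may assume $\phi(y)\ne0$. Then $y+\tau<2\lambda$, and hence $x'-y>x/2$. The left side is at most $\lambda^2+\lambda x\le5x^2/16\le\frac54(x'-y)^2$. ∎

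**Lemma F.2.** *For fixed $A\in\mathcal C$, $\nu$ and $i$, the matrix $(\phi_\nu(A)(T_{ij},T_{ik}))_{j,k\le m}$ has operator norm at most $10\ell m\lambda_\nu$ with probability at least $1-3me^{-4\ell}$.*

*Proof.* Let $\Phi(t)=(\phi_\nu(y_a)^{1/2}u_a(t))_{a\le D}$, so that $\|\Phi(t)\|^2\le2$ by (2.2). The matrix $Z=\frac12\sum_j\Phi(T_{ij})\Phi(T_{ij})^\top$ is a sum of independent positive semidefinite contractions. It satisfies $\|\mathbb EZ\|_{\rm op}\le m\lambda_\nu/2$ and $\operatorname{tr}\mathbb EZ\le m$.

For such sums, $\mathbb E\operatorname{tr}e^Z\le\operatorname{tr}e^{(e-1)\mathbb EZ}$ (Tropp, 2012, Lemmas 3.4 and 5.8). Subtracting $D$ from both sides gives
$$\mathbb Ee^{\|Z\|_{\rm op}}-1\le\operatorname{tr}(e^{2\mathbb EZ}-I)\le2me^{m\lambda_\nu}.$$
By Markov's inequality, $2\|Z\|_{\rm op}\le2m\lambda_\nu+8\ell\le10\ell m\lambda_\nu$ with the stated probability. As $D\to\infty$, $2\|Z\|_{\rm op}$ increases to the norm of the matrix in the statement. ∎

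## References

- Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. *Ann. Statist.* 39.
- Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.
- Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.
- Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.
- Chaudhuri, K., Loh, P.-L., Pandey, S. and Sarkar, P. (2024). On differentially private U statistics. *NeurIPS*.
- DeVore, R. and Popov, V. (1988). Interpolation of Besov spaces. *Trans. Amer. Math. Soc.* 305.
- Feige, U. and Ofek, E. (2005). Spectral techniques applied to sparse random graphs. *Random Structures Algorithms* 27.
- Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*.
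- Giulini, I. (2016). Robust principal component analysis in Hilbert spaces. arXiv:1606.00187.
- Gupta, N. and Sriperumbudur, B. K. (2026). Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311.
- Janson, S. and Ruciński, A. (2004). The deletion method for upper tail estimates. *Combinatorica* 24.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Sampson, P. and Guttorp, P. (1992). Nonparametric estimation of nonstationary spatial covariance structure. *J. Amer. Statist. Assoc.* 87.
- Sarkar, S. and Panaretos, V. (2022). CovNet: covariance networks for functional data on multidimensional domains. *J. R. Stat. Soc. B* 84.
- Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.
- Suzuki, T. (2019). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces. *ICLR*.
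- Suzuki, T. and Nitanda, A. (2021). Deep learning is adaptive to intrinsic dimensionality of model smoothness in anisotropic Besov space. *NeurIPS*.
- Terada, Y. and Yara, A. (2026). A theory of nonparametric covariance function estimation for discretely observed data. arXiv:2603.23302.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
- Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* 100.
- Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.
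- Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. *Ann. Statist.* 44.
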